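# A Short Proof of Indexability for Multiarmed Bandits with General Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazebrook and Minty proved the indexability of discounted, countable-state bandits that are frozen when passive, have bounded rewards, consumptions and nonnegative switching penalties, and satisfy a one-step condition on resource consumption. The index is the positive part of a maximal ratio of extra reward to extra consumption. We give a short proof of this theorem in full generality, in which the optimal actions, the index and the maximising stopping times are all read from one identity. We also give a short proof of their asymptotic optimality theorem for the greedy index heuristic. That theorem concerns finite irreducible bandits with constant consumptions, no switching penalties and no passive rewards or consumption. Active rewards and consumptions are uniformly bounded above and away from zero, and the discount rate tends to one before the number of bandits and the resource tend to infinity.

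*Key words:* asymptotic optimality; bandit problems; Gittins index; indexability; switching penalties

*MSC2020 subject classification:* Primary: 90C40; secondary: 90B36

## 1. Introduction

Gittins [3] showed that a single server is best shared among projects, or *bandits*, by always serving one of largest index. The index is a maximal reward rate over stopping times. It is also the break-even value of a parameter in a stopping problem, a view developed by Whittle [14] and Weber [13] and surveyed by Scully and Terenin [12]. Whittle [15] carried the second description over to *restless* bandits, for which the existence of an index, or *indexability*, has to be proved. Niño-Mora [10] reviews the resulting literature.

Switching penalties give rise to a mild form of restlessness. They were studied by Banks and Sundaram [2] and Asawa and Teneketzis [1], and within Whittle's framework by Glazebrook et al. [7] and Niño-Mora [8]. Glazebrook and Minty [5] added a divisible resource, whose consumption may depend on the state, on the action and on whether the action has just changed. Their main result [5, Theorem 3.1] is that, under a one-step condition on consumption, these bandits are indexable with an explicit *return/consumption index*.

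Theirs is the only proof in this generality known to us. It uses a structural lemma to restrict the class of policies, and follows the paths of the remaining policies to obtain stopping problems. It then compares returns for each of two kinds of initial state, settling ties by continuity in the resource charge. A further argument identifies the maximising stopping times.

Our proof needs no restricted policy class, no analysis of paths and no continuity of the value function, and it treats all initial states together. We subtract from the optimality equations the value of remaining passive for ever. This makes the effect of switching solvable state by state, and one telescoping identity does the rest. The ingredients are familiar. The same baseline is used in [5, §4] to compute indices once indexability is known, and the merging of the two switching costs goes back to [2]. The formulation of indexability as an equality of signs is that of Niño-Mora [9].

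The model is set out in §2 and the main theorem is proved in §3. In §4 we reprove the asymptotic optimality of the greedy index heuristic for the simple finite-state models of [5, Theorem 5.3]. The original proof rests on an adaptive greedy algorithm, a decomposition of rewards and a bound from Glazebrook and Garbe [4]; see also Glazebrook and Wilkinson [6]. We replace these by the observation that the index of the first bandit to be refused resource never increases. This also bypasses an intermediate bound [5, Theorem 5.2], which we show does not hold as stated.

## 2. A family of multiarmed bandits sharing a divisible resource

The model of [5] is as follows.

(i) At each time $t\in\mathbb N$, each of $N$ bandits receives the *active* action $a$ or the *passive* action $b$. Bandit $n$ has a state $x$ in a finite or countable set $\Omega_n$. Its *extended state* $(\bullet,x)$ also records the previous action $\bullet\in\{a,b\}$. Any initial extended state is allowed.

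(ii) An active bandit moves according to its Markov law $P_n$, independently of the others. A passive bandit keeps its state.

(iii) Action $\alpha\in\{a,b\}$, applied to bandit $n$ in state $x$, earns $r_n^\alpha(x)$ and consumes $c_n^\alpha(x)$. If $\alpha$ differs from the previous action, the reward is reduced by $S_{nr}^\alpha(x)$ and the consumption is increased by $S_{nc}^\alpha(x)$. All these functions are bounded and nonnegative.

(iv) A policy is *admissible* if total consumption is at most $C$ at every epoch. We write $R^u(\mathbf x)$ for the expected reward of policy $u$ from system state $\mathbf x$, discounted at rate $\beta\in(0,1)$, and $R^{\rm opt}(\mathbf x)$ for its supremum over admissible policies.

For $\lambda\ge0$, let $p_n(\lambda)$ be the problem of operating bandit $n$ alone, without constraint, when each unit of resource costs $\lambda$. A policy is *optimal* if it is so from every initial state.

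**Definition 2.1.** Bandit $n$ is *indexable* if there are stationary optimal policies $u_n(\lambda)$ for $p_n(\lambda)$, $\lambda\ge0$, whose sets of passive extended states are nondecreasing in $\lambda$. The *index* of an extended state is the infimum of the $\lambda\ge0$ for which $u_n(\lambda)$ is passive there.

From dynamic programming we use only the following standard fact (Puterman [11, Chapter 6]). In a discounted problem with countably many states, finitely many actions and bounded rewards, the value function is bounded and satisfies the optimality equations. A stationary policy is optimal if and only if it chooses a maximising action in every state. We call such actions optimal.

## 3. Indexability and indices from the optimality equations

We consider one bandit $B$ and drop the suffix $n$. Write $Pf(x)=\sum_yP_{xy}f(y)$ and $z^\pm=\max\{\pm z,0\}$. If $B$ is kept passive for ever from $(a,x)$, its discounted reward and consumption are
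$$F_r(x):=\frac{r^b(x)}{1-\beta}-S_r^b(x),\qquad F_c(x):=\frac{c^b(x)}{1-\beta}+S_c^b(x).$$
In this notation, the hypothesis of [5] reads as follows.

**Condition 1 (Resource Consumption).** The function $d:=c^a+\beta PF_c-F_c$ is strictly positive on $\Omega$.

Fix $\lambda\ge0$ and put
$$g^\alpha:=r^\alpha-\lambda c^\alpha,\qquad S^\alpha:=S_r^\alpha+\lambda S_c^\alpha,\qquad F:=F_r-\lambda F_c.$$
Let $V_\bullet(x)$ be the value of $p(\lambda)$ from $(\bullet,x)$. With the active term first, the optimality equations are
$$\begin{aligned}
V_a&=\max\{g^a+\beta PV_a,\ \ g^b-S^b+\beta V_b\},\\
V_b&=\max\{g^a-S^a+\beta PV_a,\ \ g^b+\beta V_b\}.
\end{aligned}\tag{1}$$
Permanent passivity is worth $F$ in the first equation and $F+S^b$ in the second. The active terms exceed these values by
$$Q_a:=g^a+\beta PV_a-F,\qquad Q_b:=Q_a-S^a-S^b\le Q_a.\tag{2}$$

**Lemma 3.1.** *In $(\bullet,x)$, action $a$ is optimal if and only if $Q_\bullet(x)\ge0$, and action $b$ is optimal if and only if $Q_\bullet(x)\le0$. Moreover, $V_a=F+Q_a^+$.*

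*Proof.* Put $W_a=V_a-F$ and $W_b=V_b-F-S^b$. Since $g^b=(1-\beta)(F+S^b)$, equations (1) become, term by term,
$$W_\bullet=\max\{Q_\bullet,\ \beta W_b\},\qquad\bullet\in\{a,b\}.$$
As $\beta<1$, the case $\bullet=b$ forces $W_b=Q_b^+$. By (2), the passive term $\beta W_b$ therefore lies in $[0,\beta Q_\bullet^+]$. It is thus smaller than $Q_\bullet$ when $Q_\bullet>0$, and is zero otherwise. All the assertions follow. □

Now let $X(t)$ be the Markov chain with law $P$, and let $\mathbf E_x$ denote expectation given $X(0)=x$. Let $T$ be the class of stopping times
$$\tau(\Theta):=\inf\{t\ge1;\ X(t)\in\Theta\},\qquad\Theta\subseteq\Omega.$$
Terms containing $\beta^\tau$ are zero when $\tau=\infty$.

**Definition 3.1** ([5]). For $\tau\in T$, let
$$\begin{aligned}
\Delta r(a,x,\tau)&:=\mathbf E_x\Big[\sum_{t=0}^{\tau-1}\beta^tr^a(X(t))+\beta^\tau F_r(X(\tau))\Big]-F_r(x),\\
\Delta c(a,x,\tau)&:=\mathbf E_x\Big[\sum_{t=0}^{\tau-1}\beta^tc^a(X(t))+\beta^\tau F_c(X(\tau))\Big]-F_c(x),\\
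\Delta r(b,x,\tau)&:=\Delta r(a,x,\tau)-S_r^a(x)-S_r^b(x),\\
\Delta c(b,x,\tau)&:=\Delta c(a,x,\tau)+S_c^a(x)+S_c^b(x).
\end{aligned}$$
The *return/consumption index* is $\nu(\bullet,x):=\sup_{\tau\in T}\Delta r(\bullet,x,\tau)/\Delta c(\bullet,x,\tau)$.

**Theorem 3.1 (Indexability and Indices).** *Under Condition 1, action $a$ is optimal for $p(\lambda)$ in $(\bullet,x)$ if and only if $\lambda\le\nu(\bullet,x)$, and action $b$ is optimal if and only if $\lambda\ge\nu(\bullet,x)$. Hence $B$ is indexable with index $\nu^+$. Further, $\nu^+(a,x)\ge\nu^+(b,x)$ for all $x\in\Omega$.*

*Proof.* For bounded $f$ and $\tau\in T$ we have
$$f(x)=\mathbf E_x\Big[\sum_{t=0}^{\tau-1}\beta^t(f-\beta Pf)(X(t))+\beta^\tau f(X(\tau))\Big].\tag{3}$$
Indeed, by the Markov property $Pf(X(t))$ may be replaced by $f(X(t+1))$, and the sum then telescopes.

Taking $f=F_c$ gives
$$\Delta c(b,x,\tau)\ge\Delta c(a,x,\tau)=\mathbf E_x\sum_{t=0}^{\tau-1}\beta^td(X(t))\ge d(x)>0.\tag{4}$$
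Since $\Delta r$ and $\Delta c$ are bounded, $\nu(\bullet,x)$ is well defined and finite.

Next take $f=V_a=F+Q_a^+$, for which $f-\beta Pf=g^a+Q_a^-$ by (2). In (3), move to the left the terms in $g^a$ and $F$ and the time-zero term $Q_a^-(x)$. For $\bullet=a$ this gives
$$Q_\bullet(x)-(\Delta r-\lambda\Delta c)(\bullet,x,\tau)=\mathbf E_x\Big[\sum_{t=1}^{\tau-1}\beta^tQ_a^-(X(t))+\beta^\tau Q_a^+(X(\tau))\Big].\tag{5}$$
The left side is the same for $\bullet=b$, because the switching penalties cancel. The right side is nonnegative, and it vanishes for $\tau=\tau(\{Q_a\le0\})$. Therefore
$$Q_\bullet(x)=\max_{\tau\in T}\ \Delta c(\bullet,x,\tau)\left\{\frac{\Delta r(\bullet,x,\tau)}{\Delta c(\bullet,x,\tau)}-\lambda\right\}.$$
The factor $\Delta c$ lies between two positive constants that do not depend on $\tau$, so
$$\operatorname{sgn}Q_\bullet(x)=\operatorname{sgn}\{\nu(\bullet,x)-\lambda\},\tag{6}$$
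where $\operatorname{sgn}0=0$. Lemma 3.1 now gives the stated optimal actions.

In particular, the policy with passive set $\{(\bullet,x);\ \nu(\bullet,x)\le\lambda\}$ is optimal. This set is nondecreasing in $\lambda\ge0$ and first contains $(\bullet,x)$ at $\lambda=\nu^+(\bullet,x)$. Finally, at $\lambda=\nu^+(a,x)$ we have $Q_b(x)\le Q_a(x)\le0$, so that $\nu^+(b,x)\le\lambda$. □

The same identity contains [5, Proposition 3.1].

**Proposition 3.1.** *Assume Condition 1 and suppose that $\lambda:=\nu(\bullet,x)\ge0$. The supremum defining $\nu(\bullet,x)$ is attained by $\tau(\Theta)$ whenever*
$$\{y;\ \nu(a,y)<\lambda\}\subseteq\Theta\subseteq\{y;\ \nu(a,y)\le\lambda\}.$$

*Proof.* By (6), $Q_\bullet(x)=0$, while $Q_a\le0$ on $\Theta$ and $Q_a\ge0$ off $\Theta$. Thus (5) reads $\Delta r=\lambda\Delta c$. □

**Remark.** We have not used the assumption $c^a\ge c^b+S_c^b$ made in [5]. The nonstrict form $d\ge0$ of Condition 1, mentioned there without proof, is also covered. By Lemma 3.1 and (5), action $b$ is optimal exactly when $\Delta r\le\lambda\Delta c$ for all $\tau\in T$. Since $\Delta c\ge0$, this property persists as $\lambda$ increases. The bandit is therefore still indexable, although the index may be infinite.

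## 4. On the asymptotic optimality of the greedy index heuristic

We return to $N$ bandits and make the following assumptions throughout this section.

(A1) There are no switching penalties, and passive bandits earn and consume nothing.

(A2) Each consumption function $c_n^a$ is a constant $c_n$.

(A3) Each $\Omega_n$ is finite and each $P_n$ is irreducible.

(A4) We have $0<\underline r\le r_n^a\le\bar r$ and $0<\underline c\le c_n\le\bar c$ for all $n$, and $C<\sum_nc_n$.

All of these are assumed in [5, Theorem 5.3]. We do not need the further assumption made there that $C$ and the $c_n$ are multiples of a common quantum.

The previous action is now irrelevant and Condition 1 holds. We write $\nu_n(x)$ for the index, and note that $0<\nu_n(x)\le\bar\nu:=\bar r/\underline c$. By Lemma 3.1 and (6), the value $V_n(x,\lambda)$ of $p_n(\lambda)$ is nonnegative, and is zero when $\nu_n(x)\le\lambda$.

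In state $\mathbf x$, list the bandits in decreasing order of index, breaking ties by a fixed ranking of their states. Let $H(\mathbf x)$ be the longest initial segment of the list whose total consumption is at most $C$. By (A4) some bandit is left out. Let the *cutoff* $\theta(\mathbf x)$ be the index of the first such bandit. Then
$$\sum_{n\in H(\mathbf x)}c_n>C-\bar c.\tag{7}$$

The *greedy index heuristic* $GI$ activates $H(\mathbf x)$. Its description in [5] can be read as stopping there, or as continuing down the list and adding each bandit that still fits. Our results hold for both versions.

**Lemma 4.1.** *Under $GI$, the cutoff never increases.*

*Proof.* Suppose that $GI$ can move from $\mathbf x$ to $\mathbf y$ in one step. A bandit that was passive at $\mathbf x$ had index at most $\theta(\mathbf x)$, and it still does. Hence the bandits whose index at $\mathbf y$ exceeds $\theta(\mathbf x)$ were all active at $\mathbf x$, and together they consume at most $C$. They form an initial segment of the list at $\mathbf y$, so they all belong to $H(\mathbf y)$. Thus $\theta(\mathbf y)\le\theta(\mathbf x)$. □

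**Theorem 4.1 (Closeness to Optimality of $GI$).** *Assume (A1)–(A4) and $C\ge\bar c$. There is a finite $M$, depending on the bandits and on $C$ but not on $\beta$, such that for every initial state $\mathbf j$,*
$$R^{GI}(\mathbf j)\ge\beta^MR^{\rm opt}(\mathbf j)-\frac{\bar\nu\bar c}{1-\beta}.$$

*Proof.* We use Whittle's Lagrangian bound [15]. For $\lambda\ge0$, put
$$L_\lambda(\mathbf x):=\frac{\lambda C}{1-\beta}+\sum_nV_n(x_n,\lambda).$$
Consider any admissible action in $\mathbf x$, with total reward $r$ and random next state $\mathbf Y$. Summing the inequalities given by (1) over the bandits yields $L_\lambda(\mathbf x)\ge r+\beta\mathbf EL_\lambda(\mathbf Y)$. By iteration, $L_\lambda\ge R^{\rm opt}$.

Now let the action be that of $GI$, and take $\lambda=\theta(\mathbf x)$. For $n\in H(\mathbf x)$ we have $\nu_n(x_n)\ge\lambda$, so Theorem 3.1 gives
$$V_n(x_n,\lambda)=r_n^a(x_n)-\lambda c_n+\beta\mathbf EV_n(Y_n,\lambda).$$
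For every other $n$, we have $V_n(x_n,\lambda)=0\le\beta\mathbf EV_n(Y_n,\lambda)$. Summing, and using (7) and the nonnegativity of rewards, we obtain
$$L_\lambda(\mathbf x)\le r+\bar\nu\bar c+\beta\mathbf EL_\lambda(\mathbf Y).\tag{8}$$
By Lemma 4.1, $\theta$ is constant on each recurrent class of the finite Markov chain generated by $GI$. On such a class (8) can be iterated with a single $\lambda$. Hence
$$R^{GI}(\mathbf x)\ge R^{\rm opt}(\mathbf x)-\frac{\bar\nu\bar c}{1-\beta}\qquad\text{for every recurrent }\mathbf x.\tag{9}$$

It remains to allow for the initial state. Let $\sigma$ be the time at which $GI$ first reaches a recurrent state from $\mathbf j$. There are finitely many states and deterministic stationary policies, so $\mathbf E\sigma\le M_1$ for some $M_1$ independent of $\beta$ and $\mathbf j$.

Also, the system can be steered from any $\mathbf x$ to $\mathbf j$ by running each bandit alone in turn until it reaches its target state. This is admissible because $C\ge\bar c$. By (A3), its mean duration is at most some $M_2$ independent of $\beta$, $\mathbf x$ and $\mathbf j$. As rewards are nonnegative, Jensen's inequality gives
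$$R^{\rm opt}(\mathbf x)\ge\beta^{M_2}R^{\rm opt}(\mathbf j),\qquad\mathbf E\beta^\sigma\ge\beta^{M_1}.$$
With (9), these yield
$$R^{GI}(\mathbf j)\ge\mathbf E\big[\beta^\sigma R^{GI}(\mathbf X(\sigma))\big]\ge\beta^{M_1+M_2}R^{\rm opt}(\mathbf j)-\frac{\bar\nu\bar c}{1-\beta}.\qquad\square$$

**Theorem 4.2 (Asymptotic Optimality of $GI$).** *Consider a sequence of problems, the $N$th having $N$ bandits and resource $C_N$. Suppose that all satisfy (A1)–(A4) with the same $\underline r,\bar r,\underline c,\bar c$, and that $C_N\to\infty$. Then, for any initial states $\mathbf j_N$,*
$$\lim_{N\to\infty}\lim_{\beta\to1}\frac{R_N^{\rm opt}(\mathbf j_N)-R_N^{GI}(\mathbf j_N)}{R_N^{\rm opt}(\mathbf j_N)}=0.$$

*Proof.* Fix $N$ with $C_N\ge\bar c$. Each index is a maximum of finitely many rational functions of $\beta$, as is $R_N^{\rm opt}$. For $\beta$ near one, $GI$ is therefore a fixed policy and the displayed ratio is a bounded rational function. Hence the inner limit exists.

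Keeping $\lfloor C_N/\bar c\rfloor$ bandits permanently active shows that $R_N^{\rm opt}\ge\lfloor C_N/\bar c\rfloor\,\underline r/(1-\beta)$. By Theorem 4.1, the ratio lies between zero and
$$1-\beta^M+\frac{\bar\nu\bar c}{\underline r\,\lfloor C_N/\bar c\rfloor}.$$
Let $\beta\to1$ and then $N\to\infty$. □

**Remark.** In [5], this result is deduced from Theorem 5.2 of that paper, which asserts that, as $\beta\to1$,
$$R^{\rm opt}-R^{GI}\le\nu(I^*)\{\Gamma(GI)-\Gamma(u^*)\}+O(1).\tag{10}$$
Here $u^*$ is an optimal policy and $\Gamma(u)$ is the expected discounted resource left unused by $u$. The states of all the bandits are numbered in increasing order of index, and $I^*$ is the least $i$ such that the bandits with no state numbered $i$ or lower together need less than $C$.

Inequality (10) can fail for either version of $GI$. Take $C=5$ and $(c_1,c_2,c_3)=(2,2,4)$, and give bandit 1 a single state with reward 20.

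(a) Suppose that $GI$ continues down the list. Give bandits 2 and 3 single states with rewards 2 and 32, so that the three indices are 10, 1 and 8. Then $GI$ runs bandits 1 and 2 and earns 22 per period, whereas the optimal policy runs bandit 3 and earns 32. Both leave one unit unused. The left side of (10) is $10/(1-\beta)$ and the right side is $O(1)$.

(b) Suppose that $GI$ stops at $H(\mathbf x)$. Give bandit 2 a single state with reward 14, and hence index 7. Let bandit 3 alternate between two states with rewards 32 and 4, starting in the first. Its indices are 8 and $(1+8\beta)/(1+\beta)<9/2$, and the latter is $\nu(I^*)$. Now $GI$ runs bandit 1 alone for ever and leaves three units unused, although bandit 2 could be run as well. The left side of (10) is at least $14/(1-\beta)$ and the right side is at most $13.5/(1-\beta)+O(1)$.

Theorem 4.2 shows that the asymptotic conclusion of [5] is nevertheless correct for both versions.
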